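# Tight conditional lower bounds for approximating parametric shortest paths, assignments, and flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A general method of Bazgan, Herzel, Ruzika, Thielen, and Vanderpooten approximates a linear parametric optimization problem by solving many non-parametric instances from scratch. For shortest paths, assignments, and minimum cost flows with $m$ arcs and polynomially bounded data, this approach, with a classical bisection rule, gives a $(1+\varepsilon)$-approximation in time about $m/\sqrt\varepsilon$. We show that this exponent is optimal whenever $1/\varepsilon$ is a fixed power of $m$, unless satisfiability of nondeterministic branching programs can be decided exponentially faster than by exhaustive search. The bound applies to arbitrary algorithms, even if they report only objective values. Under the same hypothesis, the exact Eisner–Severance method admits no polynomial speed-up. Neither does the cardinality-minimizing post-processing of Bazgan et al., for sets of up to $m$ solutions. For shortest paths, these results hold in planar graphs under the corresponding hypothesis for Boolean formulas. Under the directed $k$-cycle hypothesis, the further factor $\log C$, where $C$ is the largest coefficient, is also necessary for shortest paths as long as $\log C/\sqrt\varepsilon$ is polynomially smaller than $m$.

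**Keywords** Parametric optimization · Approximation scheme · Fine-grained complexity · Parametric shortest path problem · Parametric assignment problem · Parametric minimum cost flow problem

## 1 Introduction

In the parametric shortest path problem, each arc $e$ has a length $a_e+\lambda b_e$, and a shortest $s$-$t$-path is sought for every $\lambda\ge0$. The optimal length is a piecewise linear function of $\lambda$. If it has $B$ breakpoints, the method of Eisner and Severance (1976) determines it with $O(B)$ shortest path computations. However, $B$ can be super-polynomial (Carstensen 1983; Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019).

Bazgan et al. (2022) avoid this obstacle by approximation. For $n$ nodes, $m$ arcs, and integer coefficients between $0$ and $C$, their general method computes a $(1+\varepsilon)$-approximation in time $O(\frac1\varepsilon(m+n\log n)\log nC)$. They obtain similar results for assignments and minimum cost flows. They also extract a smallest sufficient subset from an approximation of $k$ supported solutions with $O(k)$ further solver calls. Later methods allow several parameters and more general parameter sets (Helfrich et al. 2022; Nemesch et al. 2026); see Nemesch et al. (2025) for a survey. With an exact solver, the factor $1/\varepsilon$ can be reduced to $1/\sqrt\varepsilon$ by the sandwich technique (Burkard et al. 1991; Rote 1992).

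All these methods pay for a complete solver call for each solution that they find. The known lower bounds do not justify this, because they count solutions or oracle calls (Diakonikolas and Yannakakis 2008; Daskalakis et al. 2016; Bazgan et al. 2022). An algorithm that sees the graph might share work between parameter values. These bounds leave open that it could approximate the optimal cost curve in time close to $m+1/\sqrt\varepsilon$.

The closest running time lower bounds that we know concern different problems. Abboud et al. (2019) treat the NP-hard problem of finding a path that obeys two budgets. Probst Gutenberg et al. (2020) treat exact shortest paths under arc insertions or deletions.

**Our contribution** In Sect. 3, we show that, for all $\gamma,\delta>0$, no algorithm achieves accuracy $\varepsilon=m^{-2\gamma}$ in time $O(m^{1+\gamma-\delta})$, assuming a hypothesis on branching program satisfiability. The exponent $1+\gamma$ is attained by repeated solver calls. As $\gamma$ may be arbitrarily large, polynomial preprocessing does not help. We obtain the analogous result for exact algorithms. A second, simpler reduction uses the $k$-cycle hypothesis and shows that the full product $m\log C/\sqrt\varepsilon$ is necessary when $\log C/\sqrt\varepsilon\le m^{1-\Omega(1)}$.

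In Sect. 4, we prove a matching conditional lower bound for minimizing the cardinality of a given approximation of size at most $m$. Section 5 transfers the main result to assignments, flows, and cuts. All hard instances are sparse, so our bounds are tight in terms of $m$. We make no claim for dense graphs.

The main tool is a small planar graph whose shortest path length reveals any prescribed digit of $\lambda$. We take its recursive structure, and the idea of making lengths depend linearly on the entry node, from Carstensen (1983) and Mulmuley and Shah (2001). The use of quadratic link costs to obtain planarity is due to Gajjar and Radhakrishnan (2019). Their analysis yields $N^c$ shortest paths with coefficients bounded by $N^{O(c^2)}$, which is too large for a tight dependence on $\varepsilon$. For fixed $c$, our recursion needs only coefficients of size $O(N^{2c+1})$. This allows us to encode a truth assignment in $\lambda$ with almost no loss of precision and to run a branching program on it.

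## 2 Preliminaries

An instance consists of a finite set $X$ of feasible solutions with *value functions* $f_x(\lambda)=a(x)+\lambda b(x)$ for $\lambda\ge0$, where $a(x),b(x)\in\mathbb N_0$. Its *optimal cost curve* is $f=\min_{x\in X}f_x$. A solution $x\in S\subseteq X$ is *supported in $S$* if it is best within $S$ for some $\lambda$.

**Definition 1** For $\alpha\ge1$, a set $S\subseteq X$ is an *$\alpha$-approximation* if $\min_{x\in S}f_x(\lambda)\le\alpha f(\lambda)$ for all $\lambda\ge0$.

Algorithms run on a word RAM and may be randomized with error probability at most $1/3$. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $m/\varepsilon$. Since graphs can be padded with irrelevant arcs, we do not distinguish between $m$ arcs and at most $m$ arcs.

A *(nondeterministic branching) program* of size $\sigma$ is an acyclic digraph with a source, a sink, and $\sigma$ arcs, each labeled by a literal or a Boolean constant. It *accepts* an assignment if all labels on some source-sink path are true. A formula over $\wedge$, $\vee$, and literals with $\sigma$ leaves is a series-parallel program of size $\sigma$.

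**Hypothesis BP** There is no $\eta>0$ such that satisfiability of programs with $\nu$ variables and size $\sigma$ can be decided in time $2^{(1-\eta)\nu}\sigma^{O(1)}$.

**Hypothesis F** The same statement holds for formulas.

**Cycle Hypothesis** For every $\eta>0$, there is a $k$ such that cycles of length $k$ in digraphs with $m$ arcs cannot be detected in time $O(m^{2-\eta})$.

Hypothesis F implies Hypothesis BP. Hypotheses of this kind were introduced by Abboud et al. (2016). If Hypothesis BP fails, exhaustive search over $\nu$ bits can be accelerated exponentially for every property that can be checked in nondeterministic space $o(\nu)$. For the Cycle Hypothesis, see Lincoln et al. (2018) and Probst Gutenberg et al. (2020).

We deliberately avoid the (Strong) Exponential Time Hypothesis, since recent preprints report subexponential algorithms for CNF formulas of fixed width (see MIT Hardness Group et al. 2026). We know of no extension of these algorithms that refutes one of the three hypotheses above. Our reductions themselves are unconditional.

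The following upper bound is the benchmark for our results. It is a form of the classical sandwich bound (Burkard et al. 1991; Rote 1992), and we include a proof for completeness.

**Proposition 1** *Let $0<\varepsilon\le1$, $\mathrm{UB}\ge2$, and $a(x),b(x)\le \mathrm{UB}$ for all $x\in X$. A $(1+\varepsilon)$-approximation can be computed with $O(\varepsilon^{-1/2}\log \mathrm{UB})$ calls to an exact solver, at parameter values of $O(\log(\mathrm{UB}/\varepsilon))$ bits.*

*Proof* Let $x_\lambda$ be the solution returned for $\lambda$, and let $j$ be minimal with $2^j>\mathrm{UB}$. All positive intersection points of distinct value functions lie in $[1/\mathrm{UB},\mathrm{UB}]$. Hence, the solutions returned for $2^{-j}$ and $2^j$ cover all parameter values outside $[2^{-j},2^j]$.

Split this range into $2j$ intervals $[u,2u]$. Within each, recursively halve a subinterval $[p,p']$ as long as
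$$(p'-p)\,(b(x_p)-b(x_{p'}))>\varepsilon f(u).$$
The left-hand side bounds $f_{x_p}-f$ on $[p,p']$, and $f$ is nondecreasing. Thus, the solutions found form a $(1+\varepsilon)$-approximation.

At depth $i$, the subintervals have length $2^{-i}u$, and their slope differences sum to at most $b(x_u)\le f(u)/u$. So at most $\min\{2^i,2^{-i}/\varepsilon\}$ of them are halved. The depth is therefore $O(\log(2/\varepsilon))$, and summing over $i$ gives $O(\varepsilon^{-1/2})$ calls per interval. □

**Remark 1** For shortest paths, time $\tilde O(m\log(2C)/\sqrt\varepsilon)$ is achievable even if the coefficients occupy many words. On $[u,2u]$, the bit lengths of $a_e$ and $b_e$ give a number $w_e$, zero or a power of two, with $w_e/2\le a_e+\lambda b_e\le3w_e$. Compute a path minimizing the largest $w_e$, and call this value $w$. If $w=0$, the path is optimal. Otherwise, $w/2\le f\le3mw$. Delete all arcs with $w_e>6mw$, and round $a_e$ and $ub_e$ down to multiples of a power of two in $[\varepsilon w/(2m),\varepsilon w/m]$. Path lengths change by at most $6\varepsilon f$, and the bisection now uses numbers of $O(\log(m/\varepsilon))$ bits. It yields a $(1+7\varepsilon)$-approximation.

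## 3 Lower bounds on the running time

We first describe the reduction informally. The variables of a program are split into two groups. An assignment to the first group is written into the digits of $\lambda$. Each assignment to the second group receives its own copy of the program, and these copies are connected in parallel. Every arc is then replaced by a small graph whose shortest path length exceeds a common reference value by one if the label is false, and by zero otherwise. Consequently, the optimal cost curve touches a known reference curve at a test value exactly if that value encodes part of a satisfying assignment.

Fix integers $c\ge1$ and $N\ge2$, and set
$$M:=4N,\qquad W:=2^cN,\qquad K:=4W,\qquad T:=4KM,\qquad \tau_k:=T^{c-k}.$$
Let $Z:=\{0,\dots,N-1\}^c$. For $r\in Z$ and $0\le k\le c$, define
$$\varphi_k(r):=\sum_{i=k+1}^c r_iM^{k-i}.$$
We call $\lambda_r:=\varphi_0(r)$ a *test value*. Note that
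$$0\le\varphi_k(r)<\tfrac14\qquad\text{and, for }k\ge1,\qquad M\varphi_{k-1}(r)=r_k+\varphi_k(r).\tag{1}$$

A *chain* is a sequence of stages that is traversed while keeping track of an integer *height* $h$. There are two kinds of stages:

- A *toll stage* with coefficient $D$ leaves $h$ unchanged and costs $Dh\lambda$.
- In a *step stage*, one either stays at height $h$ at no cost or steps to $h+1$ at a cost that is independent of $\lambda$.

A *route* specifies the stages in which a step is taken.

The *link* $L_k(D)$ consists of $N-1$ step stages, where a step from height $h$ in the $i$-th stage costs $\tau_kK(2i-1)-D(h-i+1)$. Entering the link at height $h$ and stepping in the stages $i_1<\dots<i_u$ thus costs
$$\tau_kKu^2-Dhu+(2\tau_kK+D)\sum_{j=1}^u(i_j-j).\tag{2}$$

For integers $D$ with $|D|\le\tau_k$, we define chains $G_k(D)$. The chain $G_0(D)$ is a single toll stage with coefficient $D$. For $k\ge1$, the chain $G_k(D)$ is the concatenation of
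$$G_{k-1}\big((2\tau_kK+D)M\big),\qquad L_k(D),\qquad G_{k-1}\big(-2\tau_kKM\big).$$
Both new arguments have absolute value at most $3\tau_kKM\le\tau_{k-1}$. The chain $G_k(D)$ has $2^k$ toll stages and $w_k:=(2^k-1)(N-1)$ step stages.

Let $P_0(r)$ be the only route through $G_0(D)$. The route $P_k(r)$ follows $P_{k-1}(r)$ in both subchains and steps in exactly the first $r_k$ stages of the link. The next lemma shows that this route is optimal at $\lambda_r$ by a clear margin.

**Lemma 1** *Let $0\le k\le c$, $|D|\le\tau_k$, $0\le h\le W-w_k$, and $\lambda=\lambda_r$. Then the following holds in $G_k(D)$:*

*(i) The cost of $P_k(r)$ from height $h$ equals its cost from height $0$ plus $Dh\varphi_k(r)$.*

*(ii) From height $h$, every other route costs at least $\tau_kW$ more than $P_k(r)$.*

*Proof* Both claims are immediate for $k=0$. Let $k\ge1$, and write $\tau:=\tau_k$, $\varphi:=\varphi_k(r)$, and $\rho:=M\varphi_{k-1}(r)=r_k+\varphi$.

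Consider a route from height $h$ that enters the link at height $h'$ and takes $u$ steps in it. Since $h'+u\le W-w_{k-1}$, the induction hypothesis applies to both subchains. Together with (2), it shows that the route costs
$$C_0+(2\tau K+D)\rho h+\Psi(h',u)+E_1+E_2+E_3,\tag{3}$$
where $C_0$ depends neither on $h$ nor on the route, and
$$\Psi(h',u):=\tau Ku^2-Dh'u-2\tau K\rho\,(h'+u).$$
Here, $E_1$ is zero if the route follows $P_{k-1}(r)$ in the first subchain, and at least $\tau TW$ otherwise. The same holds for $E_3$ and the second subchain. The term $E_2$ is zero if the steps in the link occupy its first $u$ stages, and at least $\tau K$ otherwise.

For $P_k(r)$, all $E_i$ vanish, $u=r_k$, and $h'-h$ does not depend on $h$. The coefficient of $h$ in (3) is then
$$(2\tau K+D)\rho-Dr_k-2\tau K\rho=D\varphi,$$
which proves (i).

For (ii), we use two estimates. By (1), every integer $d$ and every $h'\in[0,W]$ satisfy
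$$\begin{aligned}\Psi(h',r_k+d)-\Psi(h',r_k)&=\tau Kd^2-(2\tau K\varphi+Dh')d\\&\ge\tau|d|\,(K-K/2-W)=\tau W|d|.\end{aligned}\tag{4}$$
Moreover, $\Psi(\cdot,r_k)$ is affine, and its slope has absolute value
$$|Dr_k+2\tau K\rho|\le3\tau KN.\tag{5}$$

Now take a route other than $P_k(r)$. If it follows $P_{k-1}(r)$ in the first subchain, it has the same $h'$ as $P_k(r)$. Then $u\ne r_k$, $E_2>0$, or $E_3>0$. By (4), none of the corresponding terms decreases, and one increases by at least $\tau W$.

Otherwise, $E_1\ge\tau TW=16\tau KNW$. By (4) and (5), the value of $\Psi$ is smaller than for $P_k(r)$ by at most $3\tau KNW$. The excess is again at least $\tau W$. □

We turn $G_c(0)$, entered at height $0$, into a digraph $\Gamma$. It has a node $(i,h)$ for every height $h$ that is reachable after $i$ stages, and an arc for every possible move. Its source is $(0,0)$, and the nodes of the last column are joined to a sink by arcs of length zero. Placing $(i,h)$ at the corresponding point of the plane gives a planar drawing with source and sink on the outer face. All source-sink paths have the same number $L\le W$ of arcs, and there are at most $2W^2$ arcs in total.

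Toll arcs have slopes of absolute value at most $WT^c$. Step costs have absolute value at most $\tau_k(2KN+W)\le T^c$. By downward induction on $k$, the argument of every occurring $G_k(D)$ is divisible by $M^{c-k}$, so all slopes are divisible by $M^c$. We put $H:=WT^c+1$ and denote the value function of $P_c(r)$ in $\Gamma$ by $F_r$.

The margin in Lemma 1 leaves room for a perturbation that tests a digit.

**Lemma 2** *Let $1\le k\le c$ and $\pi:\{0,\dots,N-1\}\to\{0,1\}$. By changing each intercept in $\Gamma$ by at most one, we obtain a graph $\Gamma[k,\pi]$ such that, for every $r\in Z$, the route $P_c(r)$ has value function $F_r+\pi(r_k)$, and all other routes have length at least $F_r(\lambda_r)+1$ at $\lambda_r$.*

*Proof* Choose one link with index $k$, and add $\pi(i)-\pi(i-1)$ to all step arcs of its $i$-th stage. Add $\pi(0)$ to all arcs entering the sink. Along $P_c(r)$, the changes sum to $\pi(r_k)$. Any other route loses at most $N-1$ of its margin $W\ge N$ from Lemma 1. □

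We now assemble the instance. Let $N$ be a power of two, and consider a program with $(c+c')\log N$ variables. We identify the assignments to the first $c\log N$ variables with the elements of $Z$. We call $r\in Z$ *good* if it extends to an accepted assignment. From now on, hidden constants may depend on $c$ and $c'$.

**Proposition 2** *Given such a program of size $\sigma\le N$, one can compute, in time $O(N^{c'+4}+N^{c+1})$, an acyclic shortest path instance with $O(N^{c'+4})$ arcs and affine functions $\ell_r$, $r\in Z$, with positive integer coefficients. With $v_r:=\ell_r(\lambda_r)$, they have the following properties:*

*(a) If $r$ is good, some $s$-$t$-path has value function $\ell_r$.*

*(b) If an $s$-$t$-path $P$ satisfies $f_P(\lambda_r)<v_r+1$, then $f_P=\ell_r$ and $r$ is good.*

*(c) $\ell_r(\lambda_{r'})\ge v_{r'}+W$ whenever $r\ne r'$.*

*(d) The arc coefficients are positive integers. They and all $v_r$ are in $O(N^{2c+5})$. Every $s$-$t$-path has $O(N^2)$ arcs, and the optimal cost curve has $O(N^{c+3})$ breakpoints.*

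*If the program is a formula, the graph is planar with $s$ and $t$ on the outer face.*

*Proof* We may assume that every node of the program lies on a source-sink path. Number the nodes $0,\dots,q$ in topological order, so that $q\le\sigma$. Subdivide each arc $(i,j)$ into $j-i$ arcs, one with the old label and the others labeled true. There are now at most $N^2$ arcs, and every source-sink path has exactly $q$ of them.

Take one copy for each of the $N^{c'}$ assignments to the last $c'\log N$ variables, and substitute this assignment into its labels. Identify all sources to form $s$ and all sinks to form $t$. Each label now depends on at most one digit $r_k$. Replace its arc by $\Gamma[k,\pi]$, where $\pi(r_k)=0$ exactly if the label is true. For a formula, these operations preserve planarity with $s$ and $t$ on the outer face.

Every $s$-$t$-path has $\Lambda:=qL=O(N^2)$ arcs. Add $A:=(2\Lambda+2)H$ to both coefficients of every arc, so that all coefficients lie in $[A-H,A+H]$. Define
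$$\ell_r(\lambda):=qF_r(\lambda)+\Lambda A(1+\lambda).$$
Each $\ell_r$ is computed in time $O(N)$ by following $P_c(r)$.

An $s$-$t$-path stays within one copy of the program and traverses $q$ of the graphs $\Gamma[k,\pi]$. Disregarding the shift by $A$, Lemma 2 shows that each of them contributes at least $F_r(\lambda_r)+1$ at $\lambda_r$, unless the path follows $P_c(r)$ and the label is true. In that case, it contributes the function $F_r$. This proves (a) and (b). Since the routes $P_c(r)$ are distinct, (c) follows from Lemma 1(ii).

Finally, $H=O(N^{2c+1})$, and $v_r\le2\Lambda(A+H)=O(N^{2c+5})$. The slope of every path differs from $\Lambda A$ by a multiple of $M^c$ of absolute value at most $\Lambda H$. So there are only $O(\Lambda H/M^c)=O(N^{c+3})$ different slopes, which completes the proof of (d). □

This yields the main theorem.

**Theorem 1** *Assume Hypothesis BP, and let $\gamma,\delta>0$. No algorithm computes a $(1+\varepsilon)$-approximation for all parametric shortest path instances with $m$ arcs and all $\varepsilon\ge m^{-2\gamma}$ in time $O(m^{1+\gamma-\delta})$. This remains true under all of the following restrictions together:*

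- *the graph is acyclic, and every $s$-$t$-path has at most $m^\delta$ arcs,*
- *$C\le m^{2\gamma}$, and the optimal cost curve has at most $m^\gamma$ breakpoints,*
- *only the value functions of the chosen paths have to be returned.*

*Under Hypothesis F, the graph may additionally be required to be planar.*

*Proof* Suppose that such an algorithm exists. Choose a constant integer $c'\ge3$ so large that
$$\delta(c'+5)\ge11\qquad\text{and}\qquad c:=\lfloor\gamma(c'+5)\rfloor-4\ge7.$$
Given a program with $\nu$ variables and size $\sigma$, let $N:=2^{\lceil\nu/(c+c')\rceil}$, and add unused variables until there are $(c+c')\log N$. If $\sigma>N$, exhaustive search takes time $\sigma^{O(1)}$. So assume that $\sigma\le N$ and that $N$ is sufficiently large.

Apply Proposition 2, and set $m:=N^{c'+5}$ and $\varepsilon:=N^{-(2c+6)}$. We have $m^\gamma\ge N^{c+4}$ and $m^\delta\ge N^{11}$. Thus, $\varepsilon\ge m^{-2\gamma}$, and the instance obeys all restrictions by (d). Moreover, $\varepsilon v_r<1$ for all $r$.

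Run the algorithm. If $r$ is good, then (a) shows that the output contains a path of length at most $(1+\varepsilon)v_r<v_r+1$ at $\lambda_r$. By (b), its value function is $\ell_r$. Conversely, if $\ell_r$ occurs in the output, then $r$ is good by (b). Hence, the program is satisfiable exactly if the output meets the list $(\ell_r)_{r\in Z}$, which we check by sorting.

Since
$$(c'+5)(1+\gamma-\delta)\le(c'+5)+(c+5)-11=c+c'-1,$$
the algorithm takes time $O(N^{c+c'-1})$. This also bounds the length of its output and the construction time. The total time is
$$O(N^{c+c'-1}\log N)=2^{(1-1/(c+c'))\nu}\,\nu^{O(1)},$$
contradicting Hypothesis BP. Formulas produce planar instances, which gives the last claim. □

In particular, separating the dependence on $m$ from the dependence on the accuracy does not help, and the same is true for exact algorithms.

**Corollary 1** *Assume Hypothesis BP, and let $0<\delta<1/2$ and $k\ge1$. For parametric shortest paths with polynomially bounded coefficients, there is*

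*(i) no approximation scheme with running time $O(m^k+m^{1-\delta}\varepsilon^{-1/2})$ or $O(m\varepsilon^{-1/2+\delta}+\varepsilon^{-k})$,*

*(ii) no exact algorithm with running time $O(m^k+m^{1-\delta}B)$ or $O(mB^{1-\delta}+B^k)$ on instances with $B\ge1$ breakpoints.*

*Under Hypothesis F, both statements hold for planar graphs.*

*Proof* An optimal solution set is a $(1+\varepsilon)$-approximation. Apply Theorem 1 with $\gamma=k$ to the first bound in each part, and with $\gamma=1/(2k)$ to the second. In each case, the running time is $m^{1+\gamma-\Omega(1)}$. □

Part (ii) matches the time $\tilde O(mB)$ of the Eisner–Severance method.

**Remark 2** For a fixed number $p$ of nonnegative parameters, replace each program arc by $p$ graphs $\Gamma[k,\pi]$ in series, where the $i$-th depends on the $i$-th parameter. One of them tests the label, and the others have $\pi\equiv0$. The parameters then encode $pc$ digits, and (a) and (b) hold as before. Choosing $\delta(c'+5)\ge5p+6$ in the proof of Theorem 1 shows that Hypothesis BP excludes time $O(m^{1+p\gamma-\delta})$ for $\varepsilon\ge m^{-2\gamma}$.

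The coefficients in Theorem 1 are polynomially bounded, so the theorem says nothing about the factor $\log C$ in Remark 1. The next result does, and it includes constant accuracy as the case $\gamma=0$. As in lower bounds for dynamic shortest paths (Probst Gutenberg et al. 2020), we test the nodes of a cycle instance one after another. Here, the parameter selects the node.

**Theorem 2** *Assume the Cycle Hypothesis. Let $\gamma\ge0$ and $\kappa>0$ be rational with $\gamma+\kappa<1$, and let $\delta>0$. No algorithm lists the paths of a $(1+\varepsilon)$-approximation in time $O(m^{1+\gamma+\kappa-\delta})$ for all acyclic instances with $m$ arcs, $\varepsilon\ge m^{-2\gamma}$, and $\log C\le m^\kappa$. This holds even for instances of encoding length $\tilde O(m+m^{\gamma+2\kappa})$.*

*Proof* Suppose that such an algorithm exists, and fix $k$. Consider a digraph with at most $m/2$ arcs and no isolated nodes, where $m$ is large. Following Alon et al. (1995), distribute the nodes randomly among classes $V_0,\dots,V_{k-1}$, and keep only the arcs from $V_i$ to $V_{(i+1)\bmod k}$. A fixed $k$-cycle survives with probability at least $k^{-k}$. Redirect each arc entering a node $x\in V_0$ to a new copy $x'$. The graph is now acyclic, and we must decide whether some $x\in V_0$ reaches $x'$. Give all its arcs length zero.

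Set
$$h:=\lfloor m^\gamma\rfloor,\qquad\varepsilon:=h^{-2},\qquad\rho:=1+16/h,\qquad J:=\lfloor hm^\kappa/48\rfloor.$$
Split $V_0$ into $O(m/J)$ groups of at most $J$ nodes. For a group $x_1,x_2,\dots$, form an instance by adding the arcs $(s,x_j)$ and $(x_j',t)$, both of length
$$\lceil h^2\rho^j\rceil+\lambda\lceil h^2\rho^{J-j}\rceil.$$
This instance has at most $m$ arcs and the claimed encoding length, and $\log C\le1+2\log h+24J/h\le m^\kappa$. We skip the group if $t$ is not reachable from $s$.

Suppose that $x_i$ reaches $x_i'$, and consider $\lambda=\rho^{2i-J}$. Without rounding, an arc with index $j$ has length $h^2\rho^i(\rho^{j-i}+\rho^{i-j})$. Rounding increases this by a factor of at most $1+\varepsilon$. So a path through $x_i$ and $x_i'$ has length at most $4(1+\varepsilon)h^2\rho^i$. Since
$$\rho+\rho^{-1}-2=(\rho-1)^2/\rho>15\varepsilon,$$
every other path has length at least $(4+15\varepsilon)h^2\rho^i>4(1+\varepsilon)^2h^2\rho^i$. Therefore, every $(1+\varepsilon)$-approximation contains a path through both $x_i$ and $x_i'$. Conversely, any such path gives a $k$-cycle.

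The coefficients are computed once, in time $\tilde O(J^2)$ using fast integer arithmetic. Each group takes time $O(m^{1+\gamma+\kappa-\delta}+m+Jm^\kappa)$. As $J=\Theta(m^{\gamma+\kappa})$, the total is
$$\tilde O\big(m^{2-\delta}+m^{2-\kappa}+m^{1+\kappa}+m^{2(\gamma+\kappa)}\big).$$
All four exponents are smaller than $2$ and independent of $k$. Repeating the procedure $O(k^k)$ times contradicts the Cycle Hypothesis. □

## 4 Minimizing the cardinality

Let $R$ be an $\alpha$-approximation whose members are supported in $R$. Bazgan et al. (2022, Theorem 4) find a smallest $\alpha$-approximation within $R$ using $O(|R|)$ solver calls. For shortest paths with polynomially bounded coefficients, this takes time $\tilde O(m|R|)$. We show that this exponent is optimal, even if only the cardinality is requested. The idea is to add arcs that conceal every path of Proposition 2 except those with a value function $\ell_r$.

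**Theorem 3** *Assume Hypothesis BP. Let $\alpha>1$ be rational, $0<\gamma\le1$, and $\delta>0$. For acyclic instances with $m$ arcs and polynomially bounded coefficients, neither of the following tasks can be solved in time $O(m^{1+\gamma-\delta})$:*

*(i) Decide whether a given set of at most $m^\gamma$ paths is an $\alpha$-approximation.*

*(ii) Given an $\alpha$-approximation $R$ of at most $m^\gamma$ paths, all supported in $R$, find the minimum cardinality of an $\alpha$-approximation contained in $R$.*

*Under Hypothesis F, this holds for planar graphs.*

*Proof* Choose $c$, $c'$, $N$, and $m$ as in the proof of Theorem 1, and take the instance of Proposition 2. Let $g$ interpolate the points $(\lambda_r,v_r+1)$ linearly and be constant after the largest test value. The smallest test value is $0$, so $g$ is defined on $[0,\infty)$.

By (c), the points $(\lambda_r,v_r)$ lie on the increasing concave function $\min_r\ell_r$, and $\ell_r$ is the unique minimizer at $\lambda_r$. Hence, the $N^c$ pieces of $g$ have strictly decreasing nonnegative slopes. Extend them to affine functions $g_1,\dots,g_{N^c}$. Then $g=\min_i g_i$, and all intercepts are positive.

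Add direct $s$-$t$-arcs with the lengths $g_i$ and $\alpha g_i$ for each $i$, and $\alpha\ell_r$ for each $r$. This preserves planarity. Since $\gamma\le1$, there are still at most $m$ arcs. Consecutive test values differ by one of only $c$ numbers, each of the form $j/M^c$ with $j\le M^c$. So all coefficients can be made integral by a common factor in $O(M^{c(c+1)})$, which does not affect either task.

We claim that the new optimal cost curve is
$$f=\min\big(\{g\}\cup\{\ell_r: r\text{ good}\}\big).\tag{6}$$
The right-hand side is attained by (a). A nondecreasing affine function that is at least $g$ at all test values is at least $g$ everywhere. By (b), this applies to every old path whose value function is not $\ell_r$ for a good $r$. It also applies to each $\alpha\ell_r$, by (c) and because $(\alpha-1)v_r\ge1$ for large $N$. This proves (6).

By (6), the arcs $\alpha g_i$ form an $\alpha$-approximation exactly if no $r$ is good. Thus, task (i) decides satisfiability.

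For (ii), let $R$ consist of the $2N^c\le m^\gamma$ arcs $\alpha g_i$ and $\alpha\ell_r$. By (6), $R$ is an $\alpha$-approximation. The function $\ell_r-g$ equals $-1$ at $\lambda_r$ and is at least $W-1>1$ at all other test values. It is therefore positive at the midpoint of any two consecutive test values. It is also positive for large $\lambda$.

Consequently, for each $i$, there is a $\lambda$ at which $f(\lambda)=g_i(\lambda)$ and $\alpha g_i$ is the unique best member of $R$. So every $\alpha$-approximation within $R$ contains all $\alpha g_i$. Similarly, $\alpha\ell_r$ is the unique best member of $R$ at $\lambda_r$, and it is needed exactly if $r$ is good. Hence, all members of $R$ are supported in $R$, and the minimum cardinality is $N^c$ plus the number of good $r$. Task (ii) thus decides satisfiability as well. The running time analysis is that of Theorem 1. □

## 5 Applications

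We now apply the results to specific problems. Throughout, the data are polynomially bounded integers and $\varepsilon=m^{-2\gamma}$ for a fixed $\gamma>0$. All lower bounds hold even if only value functions are returned, so they are not caused by the size of the solutions.

**Parametric shortest path problem** Proposition 1 with Dijkstra's algorithm gives time $\tilde O(m^{1+\gamma})$. By Theorem 1, the exponent is optimal under Hypothesis BP, and in planar graphs under Hypothesis F.

The same holds for undirected graphs. Ignore the directions in the layered graph of Proposition 2. An edge set that connects $s$ and $t$ is either a directed $s$-$t$-path or has at least $\Lambda+1$ edges. In the latter case, both of its coefficients are at least
$$(\Lambda+1)(A-H)=\Lambda(A+H)+H,$$
so its value at $\lambda_r$ is at least $v_r+1$. Properties (a) and (b) therefore hold for all edge sets connecting $s$ and $t$, and the proof of Theorem 1 applies.

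**Parametric minimum cost flow problem** Give all arcs of the instance capacity one, and ask for a flow of value one. As the graph is acyclic, the integral flows are exactly the $s$-$t$-paths. Under Hypothesis BP, an approximation consisting of integral flows thus cannot be computed in time $O(m^{1+\gamma-\delta})$ for any $\delta>0$.

Conversely, minimum cost flows with polynomially bounded integer data can be computed exactly in time $m^{1+o(1)}$ with high probability (Chen et al. 2022). Proposition 1 then gives the matching bound $m^{1+\gamma+o(1)}$.

**Parametric assignment problem** We use the standard transformation. Create a left node $x^+$ for every $x\ne t$ and a right node $x^-$ for every $x\ne s$. Each arc $(x,y)$ becomes an edge $x^+y^-$ with the same coefficients, and each $x\notin\{s,t\}$ contributes an edge $x^+x^-$ of weight zero. By acyclicity, the perfect matchings correspond to the $s$-$t$-paths and have the same value functions.

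There are $O(m)$ edges, so the lower bound carries over. The upper bound for flows applies as well. Under Hypothesis BP, the optimal exponent is again $1+\gamma$.

**Parametric minimum $s$-$t$-cut problem** For a formula, take the planar dual of the undirected instance, with the outer face split at $s$ and $t$ into two terminals. Every cut between these terminals corresponds to an edge set connecting $s$ and $t$, and every $s$-$t$-path arises in this way. Properties (a) and (b) are thus preserved. Under Hypothesis F, time $O(m^{1+\gamma-\delta})$ is impossible even in undirected planar graphs. Proposition 1 and the algorithm of Chen et al. (2022) achieve time $m^{1+\gamma+o(1)}$ in all graphs.
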